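# The feasibility of multi-graph alignment with forged graphs: a minimax approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alignment of $p$ correlated Gaussian graphs on $n$ vertices when an adversary has forged $t$ of them. If $p>3t$, the cutoff for exactly aligning the honest graphs is $\rho^2=8\log n/((p-2t)n)$. Below it, the optimal probability of success decreases in steps, whose heights are the reciprocals of the packing numbers of design theory. If $2t<p\le 3t$, the cutoff no longer tends to zero: it is an explicit constant, equal to $1/(2\cos(\pi/9))$ for one forgery among three graphs. Partial alignment has the lower cutoff $\rho^2=8\log n/((p-t)n)$, so a single forgery destroys the all-or-nothing phenomenon. We also find the optimal overlap when two trusted graphs are aligned with the help of untrusted ones.

## 1. Introduction

### 1.1. The alignment problem with forged graphs

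Suppose that several sources each supply an unlabelled, noisy copy of one network, and that we wish to match up the vertices of these copies. Vassaux and Massoulié [1] showed that every extra source helps: in the Gaussian model, the squared correlation needed to align $p$ graphs is proportional to $1/p$. This assumes that all the sources can be trusted. We ask **what happens when some of the graphs are forged**, and we are not told which.

Formally, fix integers $p$ and $1\le t\le p-2$, and set $m=p-t$. Let $E$ be the set of unordered pairs of $[n]=\{1,\dots,n\}$. A weighted graph is a vector $y\in\mathbb R^E$, and for $\sigma\in\mathcal S_n$ we write $y^\sigma_e=y_{\sigma(e)}$. The data are produced in two steps.

- **The Gaussian model.** The graphs $G_1,\dots,G_p$ are jointly normal and centred, with $\operatorname{Cov}(G_{i,e},G_{j,f})=\Sigma_{ij}\mathbf 1_{e=f}$, where $\Sigma_{ii}=1$ and $\Sigma_{ij}=\rho\in[0,1]$ for $i\ne j$. Independently, $\pi^*_1,\dots,\pi^*_p$ are i.i.d. uniform in $\mathcal S_n$. The honest copy $\Gamma_i$ of $G_i$ is defined by $\Gamma_i^{\pi_i^*}=G_i$.
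- **The forger.** Knowing $(G,\pi^*)$, and possibly using extra randomness, the forger picks an honest set $H\subseteq[p]$ of size $m$. It replaces each $\Gamma_i$ with $i\notin H$ by a graph of its choice.

We observe the resulting tuple $\Gamma$, but not $H$.

An **alignment** of $S\subseteq[p]$ is a family $\pi=(\pi_i)_{i\in S}$ of permutations, where $(\pi_i)$ and $(\pi_i\tau)$ represent the same alignment. It is determined by the permutations $\pi_{ij}=\pi_j\pi_i^{-1}$, or by the set of its $n$ tuples $(\pi_i(x))_{i\in S}$, $x\in[n]$. The overlap $ov_S(\pi,\pi')$ is the fraction of these tuples shared by the restrictions of $\pi$ and $\pi'$ to $S$. The two alignments **agree on** $S$ if it equals $1$.

A possibly randomised estimator outputs an alignment $\hat\pi$ of $[p]$, and is judged on the honest graphs only. We study
$$
V_n(\alpha)=\sup_{\hat\pi}\ \inf_{\text{forgers}}\ \mathbb P\big(ov_H(\hat\pi,\pi^*)\ge\alpha\big),\qquad 0<\alpha\le 1 .
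$$
Thus $V_n(1)$ is the optimal probability of exact alignment.

### 1.2. Previous works

Set
$$
\rho_k=\sqrt{\frac{8\log n}{kn}} .
$$
For two graphs, the alignment cutoff $\rho_2$ was found in [2, 3]. For $k$ graphs, [1, Theorem 1] states that exact alignment is possible with high probability if $\rho\ge(1+\varepsilon)\rho_k$, and that every estimator has overlap $o_{\mathbb P}(1)$ if $\rho\le(1-\varepsilon)\rho_k$. Ameen and Hajek [4] then proved that $\rho_k$ is also the detection threshold. Growing numbers of graphs are treated in [5], further converse bounds in [6], and multi-view feature matching in [7]. In these works, all observations follow the model.

Robust alignment has been studied for two graphs whose edges are corrupted around some of the vertices [8, 9]. Robust group synchronisation [10] starts instead from corrupted pairwise matchings, and exploits their consistency around cycles. Neither setting covers ours, in which whole graphs are forged and the honest ones may be too weakly correlated to be matched in pairs.

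The corruption of whole sources is classical in information theory [11, 12], as is the principle that one error costs two erasures. Constant-weight codes appear in Johnson's bound [13], and the condition $p>3t$ is that of Byzantine agreement [14]. To our knowledge, none of these phenomena has been established for graph alignment.

### 1.3. Contributions

We first determine the cutoff for exact alignment whenever the honest graphs form a majority.

**Theorem 1.** *Let $\varepsilon>0$.*

*(a) Assume that $p>3t$.*

- *If $\rho\ge(1+\varepsilon)\rho_{p-2t}$, then $V_n(1)\to1$.*
- *If $\rho\le(1-\varepsilon)\rho_{p-2t}$, then $\limsup V_n(\alpha)\le1/\lfloor p/t\rfloor$ for every $\alpha>1/2$.*

*(b) Assume that $2t<p\le3t$. Let $\rho_*=1/(1+u_*)$, where $u_*$ is the positive root of*
$$
u^2(u+2p-3t)=3t(p-2t)^2. \tag{1}
$$

- *If $\rho\ge\rho_*+\varepsilon$, then $V_n(1)\to1$.*
- *If $\rho\le\rho_*$, then $\limsup V_n(\alpha)\le2/3$ for every $\alpha>2/3$.*

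For example, one forgery among four graphs is tolerated once $\rho$ exceeds $2\sqrt{\log n/n}$ by a constant factor. One forgery among three requires $\rho>1/(2\cos(\pi/9))\approx0.532$, although the two honest graphs would be easy to align if we knew which they were. Below this value, the forger can make the three pairwise matchings equally plausible, but inconsistent with one another.

How likely is success below the cutoff? For $s\le t$, let $D(p,t,s)$ be the **packing number**: the largest size of a family of $t$-subsets of $[p]$ in which any two distinct members share fewer than $s$ elements. It equals $1$ for $s\le0$, $\lfloor p/t\rfloor$ for $s=1$, and $\binom pt$ for $s=t$.

**Theorem 2.** *Assume that $p>3t$. Let $1\le s\le t$ and $k=p-2t+s$. If $(1+\varepsilon)\rho_k\le\rho\le(1-\varepsilon)\rho_{k-1}$, then for every $1/2<\alpha\le1$,*
$$
V_n(\alpha)\longrightarrow\frac1{D(p,t,s)} .
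$$

It is remarked in [1] that an estimation problem may be neither feasible nor intractable. Here this happens on a whole interval of values of $n\rho^2/\log n$. For $p=13$ and $t=3$, as this ratio decreases through $\frac87,\ 1,\ \frac89,\ \frac45$, the limit of $V_n(1)$ takes the values
$$
1,\quad \tfrac14,\quad \tfrac1{26},\quad \tfrac1{286},\quad 0,
$$
the last one by Theorem 3 below. For $p=q^2+q+1$, $t=q+1$ and $s=2$, with $q\ge3$, the limit is $1/p$ if and only if there is a projective plane of order $q$.

Our last result concerns partial alignment, and needs no honest majority. It includes the variant in which graphs $1$ and $2$ are trusted, and the others are only used to help align them. Define $V'_n(\alpha)$ like $V_n(\alpha)$, with $ov_{\{1,2\}}$ in place of $ov_H$ and with the forger restricted to $H\supseteq\{1,2\}$.

**Theorem 3.** *Let $1\le t\le p-2$ and $\varepsilon>0$.*

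*(a) If $\rho\ge(1+\varepsilon)\rho_{p-t}$, then $V_n(\alpha)\to1$ for some $\alpha>0$. If $\rho\le(1-\varepsilon)\rho_{p-t}$, then $V_n(\alpha)\to0$ for every $\alpha>0$.*

*(b) Let $3\le k\le p-t$ and $(1+\varepsilon)\rho_k\le\rho\le(1-\varepsilon)\rho_{k-1}$. Set $D=D(p-2,t,k-p+2t)$. If $\alpha=1$, or if $1/\alpha$ is not an integer, then*
$$
V'_n(\alpha)\longrightarrow\min\Big(1,\frac{\lfloor1/\alpha\rfloor}{D}\Big).
$$
*In particular, the supremum of the overlaps achievable with high probability is $1/D$.*

All of these results are information-theoretic, and we make no claim about running times. We leave open the exact alignment cutoff for $p\le2t$, and the precise limit of $V_n(1)$ between $\rho_{p-t}$ and $\rho_*$ for $2t<p\le3t$.

### 1.4. Structure of the paper and notation

Section 2 sets up three general tools. Section 3 proves Theorems 1(a) and 2, Section 4 proves Theorem 1(b), and Section 5 proves Theorem 3. The more technical proofs are in the appendix.

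We use three outside results: the detection bound of [4], stated as Theorem A; a standard tail bound, stated in Appendix A; and the negative half of [1, Theorem 1], which is needed only for the second claim of Theorem 3(a).

Limits are taken as $n\to\infty$, with $p,t,\varepsilon$ fixed. We write $\mathbb P_S$ for the law of $(\Gamma_S,\pi^*_S)$ when the graphs indexed by $S$ are the honest copies. For $h\in\mathcal S_n$, let $\mu(h)$ be the number of edges moved by $h$. A fixed edge either joins two fixed points or is a $2$-cycle. So, if $h$ moves $d$ vertices,
$$
\mu(h)\ge\binom n2-\binom{n-d}2-\frac d2=d\Big(n-1-\frac d2\Big)\ge\frac{d(n-2)}2. \tag{2}
$$
At most $n^d$ permutations move exactly $d$ vertices.

## 2. Minimax estimation against a forger

### 2.1. Adding noise

As in [1], the observer can always lower the correlation.

**Lemma 1.** *$V_n(\alpha)$ and $V'_n(\alpha)$ are nondecreasing functions of $\rho$.*

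*Proof.* Let $\rho'=\theta\rho$ with $0\le\theta\le1$. Replace each $\Gamma_i$ by $\Gamma_i'=\sqrt\theta\,\Gamma_i+\sqrt{1-\theta}\,Z_i$, where the $Z_i$ are independent standard normal vectors. Set $G'_i=\sqrt\theta\,G_i+\sqrt{1-\theta}\,Z_i^{\pi_i^*}$. Then $(G',\pi^*)$ follows the model with parameter $\rho'$, and the conditional law of $(H,\Gamma')$ given $(G',\pi^*)$ defines a forger for that model. Any estimator for $\rho'$ may therefore be applied to $\Gamma'$. ∎

### 2.2. Confusing the observer

A **candidate** is a pair $(S,\pi)$, where $|S|=m$ and $\pi$ is an alignment of $S$. Our impossibility proofs construct data for which several candidates are equally plausible. This is a form of the symmetrisation argument for adversarial channels and sources (see [12, 15]).

**Lemma 2.** *Let $S_1,\dots,S_L\subseteq[p]$ have size $m$. Let $\mathbb Q$ be a joint law for a $p$-tuple of graphs $\Gamma$ and alignments $\pi^l$ of $S_l$, $1\le l\le L$. Assume that:*

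1. *for each $l$, the law of $(\Gamma_{S_l},\pi^l)$ is within total variation distance $\eta$ of $\mathbb P_{S_l}$;*
2. *with probability at least $1-\eta$, no alignment $\pi$ of $[p]$ satisfies $ov_{S_l}(\pi,\pi^l)\ge\alpha$ for more than $J$ values of $l$.*

*Then $V_n(\alpha)\le J/L+2\eta$. The same holds for $V_n'$ and $ov_{\{1,2\}}$ if every $S_l$ contains $\{1,2\}$.*

*Proof.* The $l$-th forger takes $H=S_l$. It draws the other graphs from their conditional law under $\mathbb Q$ given $(\Gamma_{S_l},\pi^l)$, using $\pi^*_{S_l}$ as the value of $\pi^l$. The resulting law of $(\Gamma,\pi^*_{S_l})$ is within $\eta$ of the $\mathbb Q$-law of $(\Gamma,\pi^l)$. The success probability of any estimator, averaged over these $L$ forgers, is thus at most
$$
\eta+\frac1L\sum_{l=1}^L\mathbb Q\big(ov_{S_l}(\hat\pi,\pi^l)\ge\alpha\big)\le \frac JL+2\eta. \qquad ∎
$$

### 2.3. Gluing candidates

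Our estimators list the candidates that pass a test, and then merge them. Call $(S,\pi)$ and $(S',\pi')$ **compatible** if $S\cap S'\ne\emptyset$ and they agree on $S\cap S'$.

Consider three pairwise compatible candidates $(S_l,\pi^l)$, $l=1,2,3$, and fix a representative of $\pi^2$. There are unique representatives of $\pi^1$ and $\pi^3$, and a unique $g\in\mathcal S_n$, such that
$$
\pi_i^1=\pi_i^2\ \text{ on } S_1\cap S_2,\qquad \pi_i^3=\pi_i^2\ \text{ on } S_2\cap S_3,\qquad \pi^3_i=\pi^1_ig\ \text{ on } S_3\cap S_1. \tag{3}
$$
Changing the representative of $\pi^2$ conjugates $g$. We call the triple **twisted** if $g\ne\mathrm{Id}$.

**Lemma 3.** *A triple with $S_1\cap S_2\cap S_3\neq\emptyset$ is not twisted. If a family of pairwise compatible candidates has no twisted triple, then some alignment of $[p]$ restricts to all of its members.*

*Proof.* For the first claim, evaluate (3) at a common index. For the second, let one fixed member play the role of $(S_2,\pi^2)$, and normalise all the others against it as in (3). Any two of the chosen representatives then coincide wherever both are defined. Take their union, and extend it arbitrarily to $[p]$. ∎

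## 3. Solving the case $p>3t$

### 3.1. Rigid candidates

For an alignment $\pi$ of $K\subseteq[p]$, let
$$
\Phi_K(\pi)=\sum_{i<j\in K}\langle\Gamma_i^{\pi_i},\Gamma_j^{\pi_j}\rangle .
$$
Up to a factor $-2$, this is the Hamiltonian of [1] for the graphs in $K$.

Fix $2\le k\le m$. A candidate $(S,\pi)$ is **$k$-rigid** if the following holds whenever $\emptyset\ne A\subseteq K\subseteq S$ and $|A|+|K|>k$: among the alignments of $K$ that agree with $\pi$ on $A$, the restriction of $\pi$ is the unique maximiser of $\Phi_K$.

**Proposition 1.** *Let $\rho=(1+\varepsilon)\rho_k$. There is an event of probability $1-o(1)$, depending only on $G$, on which $(H,\pi^*_H)$ is $k$-rigid whatever the forger does.*

The proof is in Appendix B. The case $|A|=1$ is the positive half of [1, Theorem 1]. The general case says that once $a$ out of $q$ graphs are aligned, a correlation just above $\rho_{q+a-1}$ suffices to align the rest. It is this improvement that lets us cover the whole range $p>3t$.

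Uniqueness of the maximiser has the following immediate consequence, which holds even if the graphs involved are forged.

**Lemma 4.** *Let $(S,\pi)$ and $(S',\pi')$ be $k$-rigid, and let $K=S\cap S'$. If they agree on a nonempty $A\subseteq K$ with $|A|+|K|>k$, they are compatible. In particular, taking $|A|=1$, they are compatible whenever $|K|\ge k$.*

### 3.2. Some combinatorics

Say that two $k$-rigid candidates are **linked** if $|S\cap S'|\ge k$. The connected components of this relation are called **clusters**.

**Proposition 2.** *Assume that $p>3t$, and let $k=p-2t+s$ with $0\le s\le t$. For any $\Gamma$, there are at most $D(p,t,s)$ clusters. For each cluster, some alignment of $[p]$ restricts to all of its members.*

*Proof.* If $T,T'$ are the complements of $S,S'$, then
$$
|S\cap S'|=p-2t+|T\cap T'|. \tag{4}
$$
Choose one candidate in each cluster. No two of them are linked, so their complements pairwise share fewer than $s$ elements. This proves the first claim.

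Next, we show that any two members of a cluster are compatible, by induction on the length of a path of links between them. Suppose that $(S_1,\pi^1)$ is compatible with $(S_2,\pi^2)$, and that the latter is linked to $(S_3,\pi^3)$. Linked candidates are compatible by Lemma 4, so $\pi^1$ and $\pi^3$ agree on $A=S_1\cap S_2\cap S_3$. With $K=S_1\cap S_3$, we have
$$
|A|\ge k-t\ge1,\qquad |K|\ge p-2t\ge t+1 .
$$
Thus $|A|+|K|>k$, and Lemma 4 completes the induction.

Finally, any three sets of size $p-t$ have a common element, since $p>3t$. Lemma 3 therefore applies. ∎

### 3.3. Superposing alignments

We now show that the forger can realise every packing. For an alignment $\pi$ of $S$, let $M(S,\pi)$ be the matrix with entry $1$ at $((i,e),(j,\pi_{ij}(e)))$ for all $i\ne j\in S$ and $e\in E$, and entry $0$ elsewhere. We pad it with zeros when there are graphs outside $S$. It is symmetric, with operator norm at most $p$. Under $\mathbb P_S$, given $\pi^*_S$, the graphs have law $\mathcal N(0,I+\rho M(S,\pi^*_S))$.

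**Theorem A** (Ameen and Hajek [4, Theorem 2])**.** *Fix a set $K$ of size $q\ge2$ and $\varepsilon>0$, and let $\pi$ be a uniform alignment of $K$. If $\rho\le(1-\varepsilon)\rho_q$, the total variation distance between the mixture $\mathbb E_\pi\,\mathcal N(0,I+\rho M(K,\pi))$ and $\mathcal N(0,I)$ tends to $0$.*

We need such a correlation to stay undetectable in the presence of other correlations, even detectable ones.

**Lemma 5.** *Fix $C>0$, $k\ge3$ and $K\subseteq S$ with $|K|\le k-1$. Let $\rho\le(1-\varepsilon)\rho_{k-1}$, and let $\pi$ be a uniform alignment of $K$. Uniformly over symmetric matrices $B$ indexed by $S\times E$ with $\|B\|_{op}\le C$,*
$$
d_{TV}\Big(\mathbb E_\pi\,\mathcal N\big(0,I+\rho B+\rho M(K,\pi)\big),\ \mathcal N(0,I+\rho B)\Big)\longrightarrow0 .
$$

*Proof.* We may assume that $|K|\ge2$. Set $\theta=1-C\rho$ and $\rho'=\rho/\theta$. For large $n$ we have $\rho'\le(1-\varepsilon/2)\rho_{|K|}$. By Theorem A, the laws $\mathbb E_\pi\,\mathcal N(0,I+\rho'M(K,\pi))$ and $\mathcal N(0,I)$ are then at distance $o(1)$.

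Apply to both the map $X\mapsto\sqrt\theta X+Y$, where $Y$ is an independent centred normal vector with covariance $\rho(CI+B)\succeq0$. This produces the two laws in the statement, and cannot increase their distance. ∎

**Proposition 3.** *Fix $k\ge3$ and sets $S_1,\dots,S_L\subseteq[p]$ whose pairwise intersections have size at most $k-1$. If $\rho\le(1-\varepsilon)\rho_{k-1}$, there is a law $\mathbb Q$ satisfying condition 1 of Lemma 2 with $\eta=o(1)$, under which $\pi^1,\dots,\pi^L$ are independent and uniform.*

*Proof.* Draw the $\pi^l$ independently and uniformly, and then draw
$$
\Gamma\sim\mathcal N\Big(0,\ I+\rho\sum_{l=1}^LM(S_l,\pi^l)\Big).
$$
This matrix is positive definite for large $n$, because $\rho\to0$. Given the alignments, $\Gamma_{S_l}$ has covariance
$$
I+\rho M(S_l,\pi^l)+\rho\sum_{l'\ne l}M(S_l\cap S_{l'},\pi^{l'}).
$$
Remove the terms of the last sum one at a time. To remove the term $l'$, condition on all the alignments except $\pi^{l'}$, and apply Lemma 5 with $C=Lp$. Each step changes the law of $(\Gamma_{S_l},\pi^l)$ by $o(1)$ in total variation. After $L-1$ steps we reach $\mathbb P_{S_l}$. ∎

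### 3.4. Proof of Theorems 1(a) and 2

Let $k=p-2t+s$, with $0\le s\le t$.

Suppose first that $\rho\ge(1+\varepsilon)\rho_k$. By Lemma 1 we may assume equality. The estimator picks a cluster uniformly at random and outputs the alignment given by Proposition 2. By Proposition 1, with high probability one of the clusters contains $(H,\pi^*_H)$. Hence
$$
\liminf V_n(1)\ge1/D(p,t,s). \tag{5}
$$

Suppose next that $s\ge1$ and $\rho\le(1-\varepsilon)\rho_{k-1}$. Let $S_1,\dots,S_L$ be the complements of the members of an optimal packing, so that $L=D(p,t,s)$. By (4), their pairwise intersections have sizes between $2$ and $k-1$. Take $\mathbb Q$ from Proposition 3.

For $l\ne l'$, choose $i\ne j$ in $S_l\cap S_{l'}$. The permutations $\pi^l_{ij}$ and $\pi^{l'}_{ij}$ are independent and uniform, so with high probability they coincide on at most $\sqrt n$ points. If an alignment had overlap at least $\alpha>1/2$ with both $\pi^l$ and $\pi^{l'}$, they would coincide on at least $(2\alpha-1)n$ points. Lemma 2 thus applies with $J=1$, and
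$$
\limsup V_n(\alpha)\le1/D(p,t,s). \tag{6}
$$

Theorem 2 follows from (5) and (6). Theorem 1(a) is (5) with $s=0$, together with (6) with $s=1$. ∎

## 4. The case $2t<p\le3t$: proof of Theorem 1(b)

Three candidates can now have no common index, so twisted triples may occur. We show that the forger can create one precisely when $\rho\le\rho_*$. Throughout this section, $\rho\in(0,1)$ is a constant and $u=(1-\rho)/\rho$.

### 4.1. A twisted covariance matrix

For positive integers $a_1,a_2,a_3$ and a complex number $\omega$ of modulus $1$, let
$$
\Lambda(\omega)=\begin{pmatrix}1+u/a_1&1&\bar\omega\\ 1&1+u/a_2&1\\ \omega&1&1+u/a_3\end{pmatrix}.
$$
Expanding the determinant gives
$$
\det\Lambda(\omega)=\frac{u^2(u+a_1+a_2+a_3)}{a_1a_2a_3}-|1-\omega|^2 . \tag{7}
$$
The upper left $2\times2$ block is positive definite. Therefore $\Lambda(\omega)\succeq0$ if and only if $\det\Lambda(\omega)\ge0$.

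Given $g\in\mathcal S_n$, let $P$ be the permutation matrix defined by $Py=y^g$. Substituting $P$ for $\omega$ and $P^{-1}$ for $\bar\omega$ gives a real symmetric block matrix $\Lambda(P)$. It is unitarily equivalent to the direct sum of the $\Lambda(\omega)$ over the eigenvalues $\omega$ of $P$. If three groups of $a_1,a_2,a_3$ graphs are pairwise correlated with twist $g$, then $\rho\Lambda(P)$ is the covariance that the three group averages must have.

### 4.2. Building a twist

By Lemma 1, it suffices to prove the impossibility statement for $\rho=\rho_*$. The construction is reminiscent of the covering argument for Byzantine agreement [16].

Partition $[p]$ into sets $A_1,A_2,A_3,R$ of sizes $a_1=a_2=p-2t$, $a_3=t$ and $3t-p$. The sets
$$
S_1=A_1\cup A_2\cup R,\qquad S_2=A_2\cup A_3,\qquad S_3=A_3\cup A_1
$$
all have size $m$. Let $g$ have order $3$ and at most two fixed points. The eigenvalues of $P$ are cube roots of unity, so they satisfy $|1-\omega|^2\le3$. By (1) and (7), $\Lambda(P)\succeq0$.

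Draw $(y_1,y_2,y_3)\sim\mathcal N(0,\rho\Lambda(P))$ and independent standard normal vectors $Z_i$. For $i\in A_r$, set
$$
X_i=y_r+\sqrt{1-\rho}\,\Big(Z_i-\frac1{a_r}\sum_{j\in A_r}Z_j\Big).
$$
Then $\mathbb E[X_iX_j^T]=\Sigma_{ij}I$ if $i,j\in A_1\cup A_2$ or if $i,j\in A_2\cup A_3$. For $i\in A_1$ and $j\in A_3$, we have $\mathbb E[X_j(X_i^g)^T]=\rho PP^T=\rho I$. Draw $X_R$ from its conditional law given $X_{A_1\cup A_2}$ in the Gaussian model.

Now take independent uniform permutations $\sigma_i$, and define $\Gamma_i$ by $\Gamma_i^{\sigma_i}=X_i$. Let $\pi^1$ and $\pi^2$ be the restrictions of $(\sigma_i)$ to $S_1$ and $S_2$. Let $\pi^3_i=\sigma_i$ on $A_3$ and $\pi^3_i=\sigma_ig$ on $A_1$. By the covariances above, each $(\Gamma_{S_l},\pi^l)$ has law exactly $\mathbb P_{S_l}$.

Fix $i\in A_1$, $j\in A_2$ and $l\in A_3$. Every alignment $\pi$ of $[p]$ satisfies $\pi_{li}\pi_{jl}\pi_{ij}=\mathrm{Id}$, whereas
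$$
\pi^3_{li}\,\pi^2_{jl}\,\pi^1_{ij}=\sigma_ig\sigma_i^{-1}
$$
moves at least $n-2$ points. The Hamming distance on $\mathcal S_n$ is invariant under left and right multiplication. So, if $\pi$ has overlap at least $\alpha$ with each of $\pi^1,\pi^2,\pi^3$, then $n-2\le3(1-\alpha)n$. This fails for $\alpha>2/3$ and large $n$, and Lemma 2 gives $V_n(\alpha)\le2/3$.

### 4.3. Ruling out twists

Now fix $\rho\in(\rho_*,1)$, which suffices by Lemma 1. We must exclude every twist, including those that move only a few vertices, and we may not assume that the forged graphs are Gaussian.

Call a candidate $(S,\pi)$ **regular** if the graphs $Y_i=\Gamma_i^{\pi_i}$ satisfy
$$
\big|\langle Y_i,Y_j-Y_j^h\rangle-\Sigma_{ij}\,\mu(h)\big|\le n^{-1/4}\mu(h)\qquad\text{for all } i,j\in S,\ h\in\mathcal S_n, \tag{8}
$$
including for $i=j$. Changing the representative of $\pi$ only conjugates $h$, so this notion is well defined. The following lemma is proved in Appendix C.

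**Lemma 6.** *There is an event of probability $1-o(1)$, depending only on $G$, on which $(H,\pi^*_H)$ is regular whatever the forger does.*

The rest of the argument is deterministic.

**Proposition 4.** *For large $n$ and any $\Gamma$, the regular candidates are pairwise compatible, and no three of them form a twisted triple.*

*Proof.* **Compatibility.** Any two sets of size $m$ intersect, since $p>2t$. Suppose that two regular candidates contain $i\ne j$, and that $\pi_{ij}\ne\pi'_{ij}$. Choose representatives with $\pi'_i=\pi_i$, and write $\pi_j'=\pi_jh$ with $h\ne\mathrm{Id}$. By (8) and (2),
$$
\langle\Gamma_i^{\pi_i},\Gamma_j^{\pi_j}\rangle-\langle\Gamma_i^{\pi'_i},\Gamma_j^{\pi'_j}\rangle\ge(\rho-n^{-1/4})\mu(h)>0 .
$$
Exchanging the two candidates gives the opposite inequality, a contradiction.

**The sizes of the intersections.** Consider three regular candidates, normalised as in (3). By Lemma 3, we may assume that
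$$
A_1=S_3\cap S_1,\qquad A_2=S_1\cap S_2,\qquad A_3=S_2\cap S_3
$$
are disjoint. Their sizes satisfy $a_r\ge p-2t$. By inclusion–exclusion, $a_1+a_2+a_3\ge3m-p=2p-3t$.

The fraction in (7) is decreasing in each $a_r$. Since $2p-3t\ge3(p-2t)$, we can lower the $a_r$ until their sum is $2p-3t$, while keeping each at least $p-2t$. Their product is then at least $t(p-2t)^2$. Consequently, for the original sizes,
$$
\det\Lambda(\omega)\le3-\gamma-|1-\omega|^2,\qquad\text{where }\ \gamma=3-\frac{u^2(u+2p-3t)}{t(p-2t)^2}. \tag{9}
$$
Here $\gamma>0$, because $u<u_*$.

**Empirical covariances.** Let $g$ be the permutation in (3), and $P$ its matrix. Let $f(\omega)=\sum_{\nu\in\mathbb Z}f_\nu\omega^\nu$ satisfy $\|f\|=\sum_\nu|f_\nu|<\infty$ and $f(1)=0$. Then $f(P)=-\sum_\nu f_\nu(I-P^\nu)$, and $\operatorname{Tr}(I-P^\nu)=\mu(g^\nu)\le\mu(g)$. Applying (8) with $h=g^\nu$ shows that, within any regular candidate,
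$$
\big|Y_i^Tf(P)Y_j-\Sigma_{ij}\operatorname{Tr}f(P)\big|\le n^{-1/4}\|f\|\,\mu(g). \tag{10}
$$

Let $y_1$ be the average of the $\Gamma_i^{\pi^1_i}$ over $A_1$. Let $y_2,y_3$ be the averages of the $\Gamma_i^{\pi^2_i}$ over $A_2,A_3$. By (3), the pairs $(y_1,y_2)$, $(y_2,y_3)$ and $(y_3,Py_1)$ are averages of aligned graphs of the first, second and third candidate respectively. Averaging (10) gives, for all $r,r'\in\{1,2,3\}$,
$$
\Big|y_r^Tf(P)y_{r'}-\rho\sum_{\omega}f(\omega)\Lambda_{r'r}(\omega)\Big|\le n^{-1/4}\|f\|\,\mu(g), \tag{11}
$$
where $\omega$ runs over the eigenvalues of $P$, with multiplicity. Indeed, for $r=r'$, the average of $\Sigma_{ij}$ over $i,j\in A_r$ is $\rho(1+u/a_r)$. For $\{r,r'\}=\{1,3\}$, we apply (10) to $\omega f$ and to $\bar\omega f$, using
$$
y_1^Tf(P)y_3=(Py_1)^TPf(P)y_3,\qquad y_3^Tf(P)y_1=y_3^Tf(P)P^{-1}(Py_1).
$$
The remaining cases follow directly from (10).

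**A positive quadratic form.** Let $z(\omega)$ be the last column of the adjugate of $\Lambda(\omega)$. Its entries are trigonometric polynomials, and its last entry is the constant $b=(1+u/a_1)(1+u/a_2)-1>0$. Since $\Lambda z=(0,0,\det\Lambda)^T$, we have $z^*\Lambda z=b\det\Lambda$. Define
$$
\chi=\max(0,-\det\Lambda),\qquad \Psi=\chi^3\,zz^* .
$$
Then $\Psi(\omega)\succeq0$ and $\operatorname{Tr}(\Psi\Lambda)=-b\chi^4$. By (7), $\Psi(1)=0$. The entries of $\Psi$ are $C^2$ functions on the circle, so their Fourier series converge absolutely.

Diagonalising $P$ shows that the block matrix $\Psi(P)$ is positive semidefinite. Applying (11) to each $f=\Psi_{rr'}$, we obtain
$$
0\le\sum_{r,r'}y_r^T\Psi_{rr'}(P)y_{r'}\le-\rho b\sum_\omega\chi(\omega)^4+Cn^{-1/4}\mu(g). \tag{12}
$$
There are finitely many possible sizes $(a_1,a_2,a_3)$, so $C$ and $1/b$ are bounded in terms of $p$ and $\rho$.

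A cycle of length $\ell\ge2$ for the action of $g$ on $E$ contributes all the $\ell$-th roots of unity to the spectrum of $P$. At least $\max(1,\lfloor\ell/3\rfloor)\ge\ell/5$ of them have argument in $[2\pi/3,4\pi/3]$. For these, $|1-\omega|^2\ge3$, so $\chi(\omega)\ge\gamma$ by (9). The lengths of these cycles sum to $\mu(g)$, so (12) yields
$$
0\le\Big(-\frac{\rho b\gamma^4}5+Cn^{-1/4}\Big)\mu(g).
$$
For large $n$ this forces $\mu(g)=0$, and hence $g=\mathrm{Id}$. ∎

By Proposition 4 and Lemma 3, some alignment of $[p]$ restricts to every regular candidate. The estimator outputs such an alignment. By Lemma 6, it agrees with $\pi^*$ on $H$ with high probability. This proves Theorem 1(b). ∎

## 5. Partial alignment: proof of Theorem 3

### 5.1. The cutoff

Take $\rho=(1+\varepsilon)\rho_m$. By Lemma 4, each set of size $m$ carries at most one $m$-rigid candidate, so there are at most $L=\binom pt$ of them. By Proposition 1, they include $(H,\pi^*_H)$ with high probability.

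Greedily select $r=\lfloor n/(mL)\rfloor$ tuples from each of these candidates, never using a vertex of any graph twice. This is possible: before each choice, fewer than $Lr$ tuples have been selected, and each of them excludes at most $m$ of the $n$ tuples of the current candidate. Give the selected tuples distinct labels $x\in[n]$. Define $\hat\pi_i(x)$ to be the $i$-th coordinate of tuple $x$ whenever it has one, and complete each $\hat\pi_i$ to a permutation.

This alignment has overlap at least $r/n$ with every $m$-rigid candidate. Hence $V_n(\alpha)\to1$ for $\alpha<1/(mL)$, and Lemma 1 extends this to larger $\rho$.

If $\rho\le(1-\varepsilon)\rho_m$, the forger replaces $t$ fixed graphs by zero. What remains is the model with $m$ graphs, in which every estimator has overlap $o_{\mathbb P}(1)$ by [1, Theorem 1]. This proves part (a).

### 5.2. Two trusted graphs

With only two graphs to align, several guesses can be combined almost without loss. The next lemma is an approximate fair representation statement of the kind studied in [17]. It is proved in Appendix D.

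**Lemma 7.** *Fix $J\ge1$. For any $\sigma_1,\dots,\sigma_J\in\mathcal S_n$, some permutation coincides with each $\sigma_l$ on at least $n/J-o(n)$ points, uniformly in $\sigma_1,\dots,\sigma_J$.*

For the lower bound in part (b), reduce to $\rho=(1+\varepsilon)\rho_k$. List the values of $\pi_{12}$ over all $k$-rigid candidates with $S\supseteq\{1,2\}$. With high probability, the list contains $\pi^*_{12}$. By Lemma 4, two candidates giving different values satisfy $|S\cap S'|<k$. By (4), the list therefore has length $L\le D$.

Pick $J=\min(L,\lfloor1/\alpha\rfloor)$ entries uniformly at random. If $J=1$, output the chosen entry. Otherwise $\alpha<1/J$, and we output the permutation given by Lemma 7. The success probability is at least $\min(1,\lfloor1/\alpha\rfloor/D)-o(1)$.

For the upper bound, take an optimal packing of $t$-subsets of $\{3,\dots,p\}$, and apply Proposition 3 to their complements in $[p]$. With high probability, the $D$ permutations $\pi^l_{12}$ pairwise coincide on at most $\sqrt n$ points. If a permutation has overlap at least $\alpha$ with $J$ of them, then $J\alpha n\le n+O(\sqrt n)$. For large $n$ this gives $J\le\lfloor1/\alpha\rfloor$, and Lemma 2 concludes the proof. ∎

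## Appendix A. A tail bound for quadratic forms

Let $X$ be a centred normal vector whose covariance has operator norm at most $\kappa$. Let $Q=X^TMX$, with $M$ symmetric. For $y>0$ and either sign,
$$
\mathbb P\big(\pm(Q-\mathbb EQ)\ge y\big)\le\exp\Big(-\frac{y^2}{4\kappa^2\|M\|_F^2+4\kappa\|M\|_{op}\,y}\Big). \tag{13}
$$
This is the Gaussian Hanson–Wright inequality ([18, Example 2.12]; see also [4, Lemma 1]), applied after whitening $X$.

Suppose that $Q$ is a signed sum of $R$ distinct products of two different coordinates of $G$, with each coordinate used at most $2p$ times. Then $\|M\|_F^2=R/2$ and $\|M\|_{op}\le p$, and we may take $\kappa=1+p\rho$. The bound becomes
$$
\mathbb P\big(\pm(Q-\mathbb EQ)\ge y\big)\le\exp\Big(-\frac{y^2}{2\kappa^2R+4\kappa py}\Big). \tag{14}
$$

## Appendix B. Proof of Proposition 1

We adapt two ideas from [1]: counting alignments along a spanning tree, and separating the diagonal and off-diagonal parts of the Hamiltonian.

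There are finitely many pairs $\emptyset\ne A\subseteq K\subseteq[p]$, so it suffices to treat one, with all graphs honest. Write $a=|A|$ and $q=|K|$, so that $q+a-1\ge k$. After relabelling, $\pi^*=\mathrm{Id}$ and $\Gamma=G$. The competing alignments are represented by the $\pi\in\mathcal S_n^K$ with $\pi_i=\mathrm{Id}$ on $A$.

Let $d_{ij}$ be the number of vertices moved by $\pi_{ij}$, and set
$$
\Delta=\sum_{i<j\in K}d_{ij},\qquad N=\sum_{i<j\in K}\mu(\pi_{ij}).
$$

**Counting.** Fix the values $(d_{ij})$. For an integer $y\ge0$, let $r_y+1$ be the number of components of the graph on $K$ with edge set $\{ij:d_{ij}\le y\}$. The set $A$ lies within one component, so $r_y\le q-a$. The number of pairs in different components is therefore at least
$$
\binom q2-\binom{q-r_y}2=\frac{r_y(2q-r_y-1)}2\ge\frac{k\,r_y}2 .
$$
All these pairs have $d_{ij}>y$. Summing over $y$ gives $\Delta\ge\frac k2\sum_yr_y$.

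By Kruskal's algorithm, a minimum spanning tree for the weights $d_{ij}$ has exactly $r_y$ edges of weight greater than $y$. Its total weight is thus $\sum_yr_y\le2\Delta/k$. Choose the $\pi_i$ along this tree, starting from a point of $A$. The edge $ij$ leaves at most $n^{d_{ij}}$ choices. Summing over $(d_{ij})$, the number of alignments with a given value of $\Delta$ is at most
$$
(\Delta+1)^{p^2}\,n^{2\Delta/k}. \tag{15}
$$

**The two parts of the Hamiltonian.** We have $\Phi_K(\mathrm{Id})-\Phi_K(\pi)=U-W$, where
$$
U=\sum_{i<j\in K}\ \sum_{e:\,\pi_{ij}(e)\ne e}G_{i,e}G_{j,e},\qquad W=\sum_{i<j\in K}\ \sum_{e:\,\pi_{ij}(e)\ne e}G_{i,e}G_{j,\pi_{ij}(e)} .
$$
Each sum has $N$ terms, with $\mathbb EU=\rho N$ and $\mathbb EW=0$. Note that
$$
\frac{\rho^2n}4=(1+\varepsilon)^2\,\frac2k\,\log n .
$$
Fix $\delta>0$ such that $(1-\delta)(1+\varepsilon)>1$. The error terms below are uniform in $\pi$.

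**Alignments with $1\le\Delta\le\delta n$.** By (2), $N\ge(1-\delta)n\Delta$ for large $n$. Apply (14) to $U-W$, with $R=2N$ and $y=\rho N$:
$$
\mathbb P(U\le W)\le e^{-(1-o(1))\rho^2N/4}\le n^{-(1+\varepsilon)2\Delta/k}. \tag{16}
$$

**Alignments with $\Delta>\delta n$.** Let $\mathcal C$ be the event that $\max_{i,e}G_{i,e}^2\le6\log n$ and that
$$
\Big|\sum_{e\subseteq F}(G_{i,e}G_{j,e}-\rho)\Big|\le n^{3/2}(\log n)^{1/4}\qquad\text{for all } i\ne j,\ F\subseteq[n].
$$
By (14), each of the latter $O(2^n)$ inequalities fails with probability $e^{-\Omega(n\sqrt{\log n})}$. Together with the Gaussian tail bound, this gives $\mathbb P(\mathcal C)\to1$.

The edges fixed by $\pi_{ij}$ are those inside its set of fixed points, together with at most $n/2$ others. Hence, on $\mathcal C$,
$$
U\ge\rho N-O\big(n^{3/2}(\log n)^{1/4}\big).
$$
By (2), $N\ge(n-2)\Delta/2$, so $\rho N=\Omega(n^{3/2}\sqrt{\log n})$. Thus $U\ge(1-o(1))\rho N$ on $\mathcal C$. Applying (14) to $W$, with $R=N$,
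$$
\mathbb P(\mathcal C,\ U\le W)\le e^{-(1-o(1))\rho^2N/2}\le n^{-(1+\varepsilon)2\Delta/k}. \tag{17}
$$

**Conclusion.** By (15)–(17), the probability that some competing $\pi\ne\mathrm{Id}$ satisfies $\Phi_K(\pi)\ge\Phi_K(\mathrm{Id})$ is at most
$$
\mathbb P(\mathcal C^c)+\sum_{\Delta\ge1}(\Delta+1)^{p^2}n^{-2\varepsilon\Delta/k}=o(1). \qquad ∎
$$

## Appendix C. Proof of Lemma 6

It suffices to check (8) for $Y=G$, for all $i,j\in[p]$ and $h\ne\mathrm{Id}$. The quadratic form $\langle G_i,G_j-G_j^h\rangle$ has mean $\Sigma_{ij}\mu(h)$. Its symmetric matrix has operator norm at most $2$ and squared Frobenius norm at most $2\mu(h)$. By (13) with $\kappa=p$, inequality (8) fails with probability at most $2\exp(-\mu(h)/(16p^2\sqrt n))$. By (2), the total probability of failure is at most
$$
2p^2\sum_{d\ge2}n^d\exp\Big(-\frac{d(n-2)}{32p^2\sqrt n}\Big)=o(1). \qquad ∎
$$

## Appendix D. Proof of Lemma 7

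View permutations as perfect matchings of $K_{n,n}$, and argue by induction on $J$. The case $J=1$ is trivial. Let $\tau$ be the matching obtained for $\sigma_1,\dots,\sigma_{J-1}$.

The graph $\tau\cup\sigma_J$ has maximum degree at most $2$. By deleting $O(\sqrt n)$ edges, we can therefore split it into components with at most $\sqrt n$ edges each. Independently in each component, keep the edges of $\sigma_J$ with probability $1/J$, and those of $\tau$ otherwise. The result is a matching.

For each $l\le J$, the number of edges that this matching shares with $\sigma_l$ has mean at least $n/J-o(n)$ and variance $O(n^{3/2})$. By Chebyshev's inequality, some outcome shares at least $n/J-o(n)$ edges with every $\sigma_l$. Complete it to a perfect matching. ∎

## References

[1] L. Vassaux and L. Massoulié. The feasibility of multi-graph alignment: a Bayesian approach. arXiv:2502.17142.

[2] L. Ganassali. Sharp threshold for alignment of graph databases with Gaussian weights. arXiv:2010.16295.

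[3] Y. Wu, J. Xu and S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. *IEEE Trans. Inform. Theory* 68, 2022.

[4] T. Ameen and B. Hajek. Sharp detection threshold for correlation among multiple unlabeled Gaussian networks. arXiv:2504.16279, revised version.

[5] B. Even and L. Ganassali. Statistical-computational gap in multiple Gaussian graph alignment. arXiv:2512.00610.

[6] T. Ameen and B. Hajek. Converse bounds for multiple graph alignment and correlation detection based on last matching. arXiv:2608.14450.

[7] R. Wang and J. Hu. Shared information governs multi-view planted matching. arXiv:2611.32892.

[8] T. Ameen and B. Hajek. Robust graph matching when nodes are corrupt. arXiv:2310.18543.

[9] Z. Li. Robust random graph matching in Gaussian models via vector approximate message passing. *COLT*, 2025.

[10] G. Lerman and Y. Shi. Robust group synchronization via cycle-edge message passing. arXiv:1912.11347.

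[11] O. Kosut and L. Tong. Distributed source coding in the presence of Byzantine sensors. *IEEE Trans. Inform. Theory* 54, 2008.

[12] H. K. P. Anilkumar, N. Sangwan, V. Narayanan and V. M. Prabhakaran. Byzantine distributed function computation. arXiv:2503.01522.

[13] S. M. Johnson. A new upper bound for error-correcting codes. *IRE Trans. Inform. Theory* 8, 1962.

[14] M. Pease, R. Shostak and L. Lamport. Reaching agreement in the presence of faults. *J. ACM* 27, 1980.

[15] B. L. Hughes. The smallest list for the arbitrarily varying channel. *IEEE Trans. Inform. Theory* 43, 1997.

[16] M. J. Fischer, N. A. Lynch and M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing* 1, 1986.

[17] R. Aharoni, N. Alon, E. Berger, M. Chudnovsky, D. Kotlar, M. Loebl and R. Ziv. Fair representation by independent sets. In *A Journey Through Discrete Mathematics*, Springer, 2017.

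[18] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
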